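# Locking in a Space-Time Discretization of Photoacoustic Tomography: Sharp Parameter-Explicit Error Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beigl, Scherzer, Sogn and Zulehner introduced a space-time discretization of photoacoustic tomography with a preconditioner that is robust in the regularization parameter $\alpha$. We show that its *accuracy* is not robust. For flat and for positively curved detectors we determine the worst-case discretization error, up to constants, in terms of $\alpha\le1$, the augmentation parameter $\rho$ and the mesh size $h$. The result covers $\rho\ge\alpha$ for tensor product spaces with a standard approximation property, and all $\rho\ge0$ for uniform quadratic splines on the cube. For these splines, flat detectors and $\rho\le1$, the worst-case reconstruction error from exact data on the standard source set, minimized over $\alpha$, has the exact order $h^{3/8}+(\rho h^2)^{3/22}$. The best approximation error is $O(h^{3/4})$. The loss is caused by an artificial attenuation, whose asymptotic form we compute.

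## 1. Introduction

This paper studies the accuracy of the saddle point method for photoacoustic tomography (PAT) proposed in [2]. The task is to recover an initial pressure $u$ from the trace $Fu=y|_{\Gamma\times(0,T)}$ of the solution of
$$y''-\Delta y=0\ \text{ in }\Omega\times(0,T),\qquad y|_{\partial\Omega}=0,\qquad y(0)=u,\quad y'(0)=0 .$$
The method minimizes $\|Fu-z\|^2+\alpha\|\nabla u\|^2$ over $H_0^1(\Omega)$. It treats the wave equation as a constraint, adds an augmentation term with weight $\rho$, and discretizes by conforming splines in space and time. For fixed $\rho>0$ the preconditioned system has a condition number bounded independently of $\alpha$ and $h$.

It is natural to ask what this system computes. *How fine must the mesh be, for given $\alpha$ and $\rho$, for the discrete reconstruction to approximate the Tikhonov reconstruction? How accurate can it be when both parameters are tuned?* The experiments in [2] suggest that something is lost. The continuous solution does not depend on $\rho$, yet the computed images become good only when $\rho$ is reduced by several orders of magnitude.

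The answers involve an exponent $\theta$ of the detector, which is $1/4$ for polyhedral and $1/6$ for positively curved $\Gamma$. Let $p\ge2$ be the spline degree. We call the uniform quadratic splines on the cube used in [2] the *model case*.

* For $\alpha\le1$, the relative operator norm error of the discrete reconstruction map is comparable to
$$\min\Big\{1,\ \alpha^{-1/2}\big(h^{p-1}\sqrt{1+\rho/\alpha}\,\big)^{(1-\theta)/p}\Big\}.$$
This holds for $\rho\ge\alpha$ under a standard approximation assumption, and for all $\rho\ge0$ in the model case (Theorem 4.1).
* In the model case, discrete waves of frequency $k\sim h^{-1/2}$ are attenuated at an explicit rate of order $hk^2$ (Theorem 5.1).
* In the model case, tuning cannot compensate for this. For $\rho\le1$ and small $h$, the worst-case error from exact data on the source set $\{F^*q:\|q\|\le1\}$, minimized over $\alpha$, is comparable to $h^{(1-\theta)/2}+(\rho h^2)^{(1-\theta)/(6-2\theta)}$ (Theorem 5.2).

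The paper [2] and its extension [3] concern stability and preconditioning. Cîndea and Münch [6] prove convergence of related mixed methods under an observability hypothesis. Burman, Feizmohammadi, Münch and Oksanen [4] give error bounds for a stabilized method with interior data under the geometric control condition. Sufficient conditions coupling $h$ and $\alpha$ are classical in regularization theory [8, 12]. Our estimates are two-sided, are uniform in the parameters and need no observability.

Least-squares methods are known to dissipate time-harmonic waves. Gopalakrishnan, Muga and Olivares [9] explain this by a numerical dispersion analysis, and Diwan, Moiola and Spence [7] study the mesh conditions for $C^1$ elements. We are not aware of lower bounds for the resulting error in an inverse problem. The loss of order is an instance of locking in the sense of [1]. The exponents $1/4$ and $1/6$ come from the trace and restriction estimates of [14, 5, 11, 10]. Our upper bound adapts Strang's second lemma and the Aubin–Nitsche argument.

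Section 2 collects trace estimates. Section 3 analyzes the discrete state equation, and Section 4 determines the discretization error. Section 5 treats the attenuation law and reconstruction from exact data.

**Basic notation.** The domain $\Omega\subset\mathbb R^d$, $d\ge2$, is bounded and Lipschitz. The detector $\Gamma$ is a part of the boundary of a Lipschitz domain $\Omega_s\Subset\Omega$, and $\Gamma_T=\Gamma\times(0,T)$. Unlabeled norms and inner products are those of $L^2$ on the natural domain. We write $\|\cdot\|_\Gamma$ for the norm of $L^2(\Gamma)$, and $\|\cdot\|_I$ when time is restricted to an interval $I$.

Let $A=-\Delta$ with Dirichlet conditions, with eigenvalues $k_j^2$ and orthonormal eigenfunctions $e_j$. We set $v_j=(v,e_j)$ and $\|v\|_r=\|A^{r/2}v\|$, and equip $H_0^1(\Omega)$ with $\|\cdot\|_1$. The projection onto the modes with $k_j\le K$ is $P_K$. Further, $Q_K=1-P_K$ and $H_n=\operatorname{ran}(P_n-P_{n-1})$ for $n\in\mathbb N$.

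The constants in $\lesssim$ and $\simeq$ may depend on $\Omega,\Gamma,T,p$ and on the constants in our assumptions. They never depend on $\alpha,\rho,h$ or on a frequency.

## 2. Traces of waves on the detector

Let $\mathcal Wy=y''+Ay$ and $By=(\mathcal Wy,y'(0))$. As in [2], $Y$ is the space of finite energy functions with $\mathcal Wy\in L^2(0,T;L^2(\Omega))$, normed by
$$\|y\|_Y^2=\|y(0)\|_1^2+\|By\|^2 .$$
The energy $\mathrm{en}[y]=\|y'\|^2+\|y\|_1^2$ satisfies $\mathrm{en}[y]'=2(\mathcal Wy,y')$, so $\sup_t\mathrm{en}[y]\lesssim\|y\|_Y^2$. We write $\mathcal Cy=y|_{\Gamma_T}$, $Eu=\cos(t\sqrt A)u$ and $F=\mathcal CE:H_0^1(\Omega)\to L^2(\Gamma_T)$.

**Assumption 2.1 (Detector).** There are $\theta\in(0,1/2)$ and $c_\Gamma>0$ with the following properties.

1. For all $n$ and all $v\in H_n$ we have $\|v\|_\Gamma\lesssim n^\theta\|v\|$.
2. For all large $K$, the interval $[K,2K]$ contains an index $n$ such that $\|v\|_\Gamma\ge c_\Gamma n^\theta\|v\|$ for some $0\ne v\in H_n$. We call such $n$ *saturating*.

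The assumption is in force throughout. We verify it for two classes of detectors.

**Lemma 2.2.** *If $\Gamma$ is, up to a null set, a finite union of nonempty open pieces of hyperplanes, Assumption 2.1 holds with $\theta=1/4$. If $\partial\Omega_s$ is smooth with positive principal curvatures and $\Gamma$ is a nonempty open part of it, it holds with $\theta=1/6$.*

*Proof.* For $K\ge1$ let $[f]_K=\|f\|+K^{-1}\|(\Delta+K^2)f\|$. If $f=\sum f^{(m)}$ is the decomposition into the frequency bands $(m-1,m]$, on $\Omega$ or on a torus, then
$$\sum_m(1+|m-K|)^2\|f^{(m)}\|^2\lesssim[f]_K^2 .\tag{2.1}$$
Fix $\kappa\in C_c^\infty(\Omega)$ equal to one near $\overline\Gamma$.

* *Upper bound.* For $v\in H_n$ we have $[\kappa v]_n\lesssim\|v\|$. It thus suffices to show $\|f\|_\Gamma\lesssim K^\theta[f]_K$ for $f\in H^2$ with compact support in $\Omega$. For the hyperplane $x_d=0$ this follows from the Fourier transform, the Cauchy–Schwarz inequality in $\xi_d$, and
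$$\int_{\mathbb R}\frac{d\xi_d}{1+K^{-2}(|\xi|^2-K^2)^2}\le\sqrt K\,\sup_{c\in\mathbb R}\int_{\mathbb R}\frac{dx}{1+(x^2-c)^2}\lesssim\sqrt K .$$
In the curved case, embed $\Omega$ in a flat torus. Functions on the torus with frequencies in $(m-1,m]$ satisfy $\|f^{(m)}\|_\Gamma\lesssim(1+m)^{1/6}\|f^{(m)}\|$, see [10, Theorem 1.3 and Remark 2.5]. Now sum over $m$ using (2.1).

* *Lower bound.* We use a Knapp-type example. Choose coordinates in which $\Gamma$ is tangent to $x_d=0$ at the origin. Let $L=1$ in the flat case and $L=K^{1/3}$ in the curved case. Put $f(x)=|Z|^{-1/2}\int_Ze^{i\xi\cdot x}d\xi$, where
$$Z=\{K\le|\xi|\le K+1,\ \xi_1>0,\ |\xi_d|\le\sqrt{KL},\ |\xi_i|\le L\text{ for }1<i<d\}.$$
Then $[\kappa f]_K\lesssim1$, $|Z|\simeq\sqrt{KL}\,L^{d-2}$, and $|\xi_1-K|\lesssim L$ on $Z$. For small $c$, the phase $\xi\cdot x-Kx_1$ is small on $\Gamma\cap\{|x|\le c/L\}$. Hence $\|\kappa f\|_\Gamma^2\gtrsim|Z|L^{1-d}\simeq K^{2\theta}$.

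  Decompose $\kappa f$ along the spaces $H_m$. By (2.1) and the upper bound, the components with $|m-K|>K/3$ contribute $O(K^{\theta-1/2})$ to the trace. The $L^2$-norms of the other components have a bounded sum. So some index in $[2K/3,4K/3]$ is saturating. ∎

**Lemma 2.3.** *Let $K>0$ and $y=Q_Ky\in Y$. For every interval $I\subset(0,T)$ and every $t_0\in\overline I$,*
$$\|\mathcal Cy\|_I\lesssim K^{\theta-1}\big(\mathrm{en}[y](t_0)^{1/2}+|I|^{1/2}\|\mathcal Wy\|_I\big).\tag{2.2}$$
*In particular, for all $y\in Y$ and $q\in L^2(\Gamma_T)$,*
$$\|\mathcal CQ_Ky\|\lesssim K^{\theta-1}\|y\|_Y,\qquad\|Q_KF^*q\|_1\lesssim K^{\theta-1}\|q\|.\tag{2.3}$$

*Proof.* Take a Schwartz function $\varphi$ with $|\varphi|\ge1$ on $[-T,T]$ and with compactly supported Fourier transform. For $v=\sum v^{(n)}$ with $v^{(n)}\in H_n$, the temporal spectra of the functions $\varphi(t)e^{\pm it\sqrt A}v^{(n)}$ have bounded overlap. Plancherel's theorem gives
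$$\|e^{\pm it\sqrt A}v\|^2_{L^2(\Gamma\times(-T,T))}\lesssim\sum_nn^{2\theta}\|v^{(n)}\|^2\lesssim\|v\|_\theta^2 .\tag{2.4}$$
Duhamel's formula yields (2.2). The choice $t_0=0$ and duality give (2.3). ∎

## 3. The discrete state equation

### 3.1. The discrete saddle point problem

Let $S_{p,h}$ be a space of splines of degree $p\ge2$ and fixed smoothness at least $C^1$, on a uniform grid in $(0,T)$ with step $h\le1$. Let $V_h\subset D(A)$ be finite dimensional, and set $Y_h=S_{p,h}\otimes V_h$.

**Assumption 3.1 (Approximation).** There is a linear map $I_h:D(A^{(p+1)/2})\to V_h$ with
$$\|v-I_hv\|+h\|v-I_hv\|_1+h^2\|v-I_hv\|_2\lesssim h^{p+1}\|v\|_{p+1}.\tag{3.1}$$

This assumption is also in force throughout. In time we use the following standard fact. For a knot $\tau<T$ and $\psi\in H^{p+1}(\tau,T)$, there is a spline $\pi_h\psi$ with the same value and derivative at $\tau$ and
$$\|\psi-\pi_h\psi\|+h^2\|(\psi-\pi_h\psi)''\|\lesssim h^{p+1}\|\psi^{(p+1)}\|.\tag{3.2}$$
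One takes a quasi-interpolant [13] and corrects its first two B-spline coefficients.

The multiplier space of [2] is $\Lambda_h=\{Bw:w\in Y_h,\ w(0)=0\}$. The discrete constraint set is therefore
$$N_h=\{y\in Y_h:(By,Bw)=0\text{ for all }w\in Y_h\text{ with }w(0)=0\}.$$
Each $u\in V_h$ is the initial value of exactly one element $E_hu\in N_h$. It minimizes $\|By\|$ among all $y\in Y_h$ with $y(0)=u$. We put $F_h=\mathcal CE_h$ and
$$a_{\alpha,\rho}(y,w)=(\mathcal Cy,\mathcal Cw)+\alpha(y(0),w(0))_1+\rho(By,Bw),\qquad\|y\|_{\alpha,\rho}^2=a_{\alpha,\rho}(y,y).$$
After elimination of the multiplier, the method of [2] reads as follows.

**Problem 3.2.** Given $z\in L^2(\Gamma_T)$, find $y_h\in N_h$ with
$$a_{\alpha,\rho}(y_h,y)=(z,\mathcal Cy)\quad\text{for all }y\in N_h.\tag{3.3}$$

The solution is unique for $\alpha>0$ and $\rho\ge0$, and we write $u_h=y_h(0)=R_{\alpha,\rho,h}z$. The Tikhonov solution is $u_\alpha=R_\alpha z=(F^*F+\alpha)^{-1}F^*z$, with state $y_\alpha=Eu_\alpha$.

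The behavior of $N_h$ is governed by
$$\gamma(K)=\min\{K,h^{p-1}K^p\},\qquad K_h=h^{-(p-1)/p}.$$
Note that $1\le K_h\le1/h$ and $\gamma(K_h)=1$.

### 3.2. Low frequencies

**Lemma 3.3 (Consistency).** *Let $0<K\le K_h$. For $u=P_Ku$ and for $y\in N_h$,*
$$\|u-I_hu\|_1\lesssim h\gamma(K)\|u\|_1,\qquad\|BE_hI_hu\|\lesssim\gamma(K)\|u\|_1,\tag{3.4}$$
$$\|\mathcal Cy-Fy(0)\|\lesssim K^{\theta-1}\big(\|By\|+\|P_Ky(0)\|_1\big).\tag{3.5}$$

*Proof.* For $w\in S_{p,h}\otimes\operatorname{ran}P_K$ we have $\|w''\|\le\|\mathcal Ww\|+\|Aw\|\lesssim(1+K)\|w\|_Y$. Since $hK\le1$, (3.1) gives
$$\|B(w-I_hw)\|\lesssim\gamma(K)\|w\|_Y.\tag{3.6}$$
For $u=P_Ku$ let $\zeta=\sum u_j\,\pi_h(\cos k_jt)\,e_j$. Then $\zeta(0)=u$, and $\|B\zeta\|\lesssim\gamma(K)\|u\|_1$ by (3.2). Now (3.4) follows from (3.1), (3.6) and $\|BE_hI_hu\|\le\|BI_h\zeta\|$.

Let $y\in N_h$, and denote the bracket in (3.5) by $b$. Form $\zeta$ from $u=P_Ky(0)$ and put $w=P_Ky-\zeta$. Since $w(0)=0$, we have $(By,BI_hw)=0$. Thus $x=\|P_KBy\|$ satisfies
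$$x^2=(P_KBy,B\zeta)+(By,B(w-I_hw))\lesssim x\gamma(K)b+\gamma(K)b\,\big(x+\gamma(K)b\big),$$
and so $x\lesssim\gamma(K)b$. The same argument at the frequencies $K_i=2^{-i}K$ gives $\|P_{K_i}By\|\lesssim2^{-ip}b$.

The function $y-Ey(0)$ has initial value zero and residual $By$. Applying (2.3) to its dyadic parts yields
$$\|\mathcal Cy-Fy(0)\|\lesssim\sum_{i\ge0}K_i^{\theta-1}2^{-ip}\,b\lesssim K^{\theta-1}b.\qquad∎$$

### 3.3. High frequencies

Above $K_h$ a spline cannot solve the wave equation even approximately. The next lemma uses no property of $V_h$.

**Lemma 3.4 (Rigidity).** *Let $y\in Y_h$. Let the interval $I$ be a union of time cells with $K|I|\ge2$, and write $\gamma=\gamma(K)$. Then*
$$\int_I\mathrm{en}[Q_Ky]\,dt\lesssim\gamma^{-2}\|\mathcal Wy\|_I^2.\tag{3.7}$$
*Moreover,*
$$\|Q_Ky(0)\|_1\lesssim(\gamma^{-1}+\gamma^{-1/2})\|\mathcal Wy\|\qquad\text{if }KT\ge2,\tag{3.8}$$
$$\|\mathcal CQ_Ky\|_I\lesssim K^{\theta-1}\gamma^{-1/2}\|\mathcal Wy\|_I\qquad\text{if }\gamma|I|\ge2.\tag{3.9}$$

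*Proof.* Fix a mode with $k=k_j>K$. Let $\eta=(y,e_j)\in S_{p,h}$, $f=\eta''+k^2\eta$ and $X^2=\|\eta'\|_I^2+k^2\|\eta\|_I^2$. Write $p+1=2m+\sigma$ with $\sigma\in\{0,1\}$. On each cell $\eta^{(p+1)}=0$, and therefore
$$-(-k^2)^m\eta^{(\sigma)}=\sum_{i=0}^{m-1}(-k^2)^if^{(p-1-2i)}.$$
The inverse inequality for polynomials gives
$$k^{1-\sigma}\|\eta^{(\sigma)}\|_I\lesssim k^{-1}\max\{1,(hk)^{1-p}\}\|f\|_I=\|f\|_I/\gamma(k).$$
This bounds one of the two terms of $X^2$. Their difference is $[\eta\eta']_{\partial I}-\int_If\eta$, and
$$2k|\eta\eta'|\le\eta'^2+k^2\eta^2\le X^2/|I|+2\|f\|_IX\quad\text{on }\overline I.\tag{3.10}$$
Hence
$$X^2\le C\gamma(k)^{-2}\|f\|_I^2+\frac{X^2}{k|I|}+\frac3k\|f\|_IX .$$
Since $k|I|\ge2$ and $\gamma\le\gamma(k)\le k$, we obtain $X\lesssim\|f\|_I/\gamma$. Summation over the modes proves (3.7), and (3.10) then gives (3.8).

For (3.9), divide $I$ into intervals of length between $1/(2\gamma)$ and $1/\gamma$. On each of them, square (2.2) and average over $t_0$. The sum is
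$$\|\mathcal CQ_Ky\|_I^2\lesssim K^{2\theta-2}\Big(\gamma\int_I\mathrm{en}[Q_Ky]\,dt+\gamma^{-1}\|\mathcal Wy\|_I^2\Big),$$
and (3.7) applies. ∎

### 3.4. Quadratic splines on the cube

**Definition 3.5 (Model case).** Here $\Omega=(0,1)^d$ and $p=2$. The space $V_h$ consists of the tensor product $C^1$ quadratic splines that vanish on $\partial\Omega$, on a uniform grid with step $1/N=\nu h$, where $\nu>0$ is fixed.

The computations in [2] use this space with $\nu=4$ and a polyhedral detector. The eigenfunctions are $e_j=\prod_i\sqrt2\sin(\pi j_ix_i)$, with $k_j=\pi|j|$. For $j\in\{1,\dots,N\}^d$ put
$$\phi_j(x)=\prod_{i=1}^d\sqrt2\sum_{l\in\mathbb Z}\Big(\frac{j_i}{j_i+2lN}\Big)^3\sin\big(\pi(j_i+2lN)x_i\big).$$
By Poisson summation, the third derivative of each factor is a combination of Dirac masses at the knots. Thus $\phi_j\in V_h$. Different $\phi_j$ involve disjoint sets of eigenfunctions, and all frequencies in $\phi_j$ are at least $k_j$. Since $\dim V_h=N^d$, the $\phi_j$ form a basis.

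We have $hk_j\lesssim1$, and the series shows that
$$(\phi_j,e_j)\ge1,\qquad\|\phi_j-e_j\|_r\lesssim h^{3-r}k_j^3\quad(r=0,1,2).\tag{3.11}$$
Therefore Assumption 3.1 holds with $I_he_j=\phi_j$ for these $j$ and $I_he_j=0$ otherwise. We use this $I_h$ in the model case.

The function $r_j=(A-k_j^2)\phi_j$ satisfies $\|r_j\|\lesssim hk_j^3$. As $hk_j\to0$, the terms with exactly one nonzero index $l$ dominate. With $\sum_{l\ne0}l^{-2}=\pi^2/3$ we get
$$\|r_j\|^2=(1+o(1))\,\frac{\nu^2h^2}{12}\sum_i(\pi j_i)^6 .\tag{3.12}$$

Because the spectra are disjoint, $\|By\|^2$ and the energy split over $j$. In particular $E_h\phi_j=\eta_j\phi_j$ with a spline $\eta_j$ satisfying $\eta_j(0)=1$. We set
$$b_j=\|BE_h\phi_j\|^2/\|\phi_j\|_1^2 .$$

**Lemma 3.6 (Stability).** *In the model case $b_j\lesssim\min\{hk_j^2,h^2k_j^4\}$. For every $y\in N_h$ and every knot $\tau<T$,*
$$\int_0^T\mathrm{en}[y]\,dt+(\tau+h)\|\mathcal Wy\|_{(\tau,T)}^2\lesssim\|y(0)\|_1^2,\tag{3.13}$$
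$$\|\mathcal Cy-Fy(0)\|\lesssim K_h^{\theta-1}\|y(0)\|_1.\tag{3.14}$$

*Proof.* Fix $j$, and let $k=k_j$, $\gamma=hk^2\lesssim k$ and $y=E_h\phi_j$.

* *Comparison functions.* By (3.2) and the bound on $r_j$, every $\psi\in H^3(\tau,T)$ satisfies
$$\|\mathcal W((\pi_h\psi)\phi_j)\|\lesssim\|\psi''+k^2\psi\|+\gamma k\|\psi\|+h\|\psi'''\|.$$
The choice $\psi=\cos kt$ gives $b_j\lesssim\gamma^2$. Next take
$$\psi=e^{-\gamma^2(t-\tau)^2}\big(c_0\cos k(t-\tau)+c_1k^{-1}\sin k(t-\tau)\big).$$
Then $\pi_h\psi$ has Cauchy data $(c_0,c_1)$ at $\tau$, and the squared residual is $\lesssim\gamma(k^2c_0^2+c_1^2)$. With $\tau=0$ and $(c_0,c_1)=(1,0)$ this gives $b_j\lesssim\gamma$.

* *Proof of (3.13).* It suffices to treat $y=E_h\phi_j$. If $\gamma\le\max\{1,16/T^2\}$, then $\|y\|_Y\lesssim k$ and the claim follows. Otherwise (3.7) with $K=k/2$ gives
$$\int_0^T\mathrm{en}[y]\lesssim k^2/\gamma,\qquad\int_0^T|\mathrm{en}[y]'|\lesssim k^2 .$$
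Let $J(\tau)=\|\mathcal Wy\|_{(\tau,T)}^2$. Quadratic splines need only be $C^1$, so we may replace $\eta_j$ after $\tau$ by the comparison function with the same Cauchy data. Minimality yields $J(\tau)\lesssim\gamma\,\mathrm{en}[y](\tau)$. As $J$ is nonincreasing, summation over the knots $\tau'\le\tau$ gives
$$(\tau+h)J(\tau)\le h\sum_{\tau'\le\tau}J(\tau')\lesssim\gamma\int_0^T\big(\mathrm{en}[y]+h|\mathrm{en}[y]'|\big)\lesssim k^2 .$$

* *Proof of (3.14).* Let $K_0=\max\{1,2/T\}K_h$. If $y\in N_h$ involves only indices with $k_j\le K_0$, then $\|y\|_Y\lesssim\|y(0)\|_1$, and (3.5) with $K=K_h$ applies. If it involves only indices with $K<k_j\le2K$, where $K\ge K_0$, then $y=Q_Ky$ and $\|\mathcal Wy\|^2\lesssim\gamma(K)\|y(0)\|_1^2$. By (3.9) and (2.3), both $\|\mathcal Cy\|$ and $\|Fy(0)\|$ are then $\lesssim K^{\theta-1}\|y(0)\|_1$. Summation over $K=2^iK_0$ finishes the proof. ∎

## 4. The discretization error

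We measure the error by
$$\mathcal D(\alpha,\rho,h)=\sqrt\alpha\,\|R_\alpha-R_{\alpha,\rho,h}\|_{L^2(\Gamma_T)\to H_0^1(\Omega)} .$$
This is a relative error, since $\sqrt\alpha\|R_\alpha\|\simeq1$ for $\alpha\le1$ (Remark 4.4). Define
$$K_*=\big(h^{p-1}\sqrt{1+\rho/\alpha}\,\big)^{-1/p},\qquad\varepsilon=\alpha^{-1/2}K_*^{\theta-1}.$$

**Theorem 4.1 (Sharp error estimate).** *Let Assumptions 2.1 and 3.1 hold, and let $0<\alpha\le1$. Suppose that $\rho\ge\alpha$, or that we are in the model case and $\rho\ge0$. Then*
$$\mathcal D(\alpha,\rho,h)\simeq\min\{1,\varepsilon\}.$$

The proof rests on two lemmas. The first bounds the error by the discrepancy.

**Lemma 4.2.** *Let $\alpha>0$, and let $\rho$ be as in Theorem 4.1. Then*
$$\|y_\alpha-y_h\|_{\alpha,\rho}\lesssim(\varepsilon+\varepsilon^2)\|z-Fu_\alpha\|.$$

*Proof.* Let $q=z-Fu_\alpha$, so that $\alpha u_\alpha=F^*q$. For $y\in N_h$,
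$$a_{\alpha,\rho}(y_\alpha-y_h,y)=(q,Fy(0)-\mathcal Cy)\lesssim\varepsilon\|q\|\,\|y\|_{\alpha,\rho}.$$
Here we used $K_*\le K_h$, together with (3.5) if $\rho\ge\alpha$ and with (3.14) in the model case. Testing with $y-y_h$ and using the triangle inequality gives
$$\|y_\alpha-y_h\|_{\alpha,\rho}\lesssim\varepsilon\|q\|+\inf_{y\in N_h}\|y_\alpha-y\|_{\alpha,\rho}.$$

Let $K_i=2^{-i}K_*$, $u^i=(P_{K_i}-P_{K_{i+1}})u_\alpha$ and $y^i=E_hI_hu^i$ for $i\ge0$. We choose $y=\sum y^i$, which is a finite sum. By (2.3),
$$\|u^i\|_1\lesssim\alpha^{-1}K_i^{\theta-1}\|q\|,\qquad\|EQ_{K_*}u_\alpha\|_{\alpha,\rho}\lesssim(\varepsilon^2+\varepsilon)\|q\|.$$
Apply (3.5) to $y^i$ with $K=K_{i+1}$, and note that $P_{K_{i+1}}y^i(0)=P_{K_{i+1}}(I_hu^i-u^i)$. Together with (3.4) and $h\le K_i^{\theta-1}$, this gives
$$\|y^i-Eu^i\|_{\alpha,\rho}\lesssim\big(K_i^{\theta-1}+\sqrt{\alpha+\rho}\,\big)\gamma(K_i)\|u^i\|_1 .$$
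Since $\gamma(K_i)=2^{-ip}\sqrt{\alpha/(\alpha+\rho)}$, the right-hand side is $\lesssim2^{-i(p+2\theta-2)}(\varepsilon^2+\varepsilon)\|q\|$. This is summable because $p\ge2$ and $\theta>0$. ∎

The second lemma provides data that excite one frequency band as strongly as possible.

**Lemma 4.3 (Test data).** *There is a function $0\le\chi\in C_c^\infty(0,T/2)$ with $\|\chi\|=1$ and the following property. Let $n$ be large and saturating, and let $v\in H_n$ be as in Assumption 2.1, scaled so that $\|v\|_1=1$. Put $\bar v=v|_\Gamma/\|v\|_\Gamma$ and $z_n=\chi(t)\cos(nt)\,\bar v$. Then $\|z_n\|\le1$ and*
$$(z_n,Fv)\gtrsim n^{\theta-1}.\tag{4.1}$$
*For all $y\in Y$ and every interval $I\supset\operatorname{supp}\chi$,*
$$|(z_n,\mathcal CP_{n/2}y)|\lesssim n^{-1}\big(\|\mathcal Wy\|_I+\|\nabla y\|_I\big),\qquad|(z_n,\mathcal Cy)|\lesssim n^{\theta-1}\|y\|_Y.\tag{4.2}$$

*Proof.* The function $(\cos(t\sqrt A)-\cos nt)v$ lies in $H_n$, and its $\|\cdot\|_1$-norm is at most $t$. Hence
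$$(z_n,Fv)\ge n^{\theta-1}\int_0^T\chi(t)\,(c\cos^2nt-Ct)\,dt$$
with $c,C>0$ independent of $\chi$. This gives (4.1) if $\chi$ is supported close enough to $0$ and $n$ is large.

Next, $(z_n,\mathcal CP_{n/2}y)=(\bar v,\Psi)_\Gamma$ with $\Psi=\int\chi\cos(nt)P_{n/2}y\,dt$. For $k_j\le n/2$, two integrations by parts give
$$(k_j^2-n^2)\Psi_j=\int\chi\cos(nt)(\mathcal Wy)_j\,dt+\int(2n\chi'\sin nt-\chi''\cos nt)\,y_j\,dt .$$
Thus $\|\Psi\|_1\lesssim n^{-1}(\|\mathcal Wy\|_I+\|\nabla y\|_I)$, and the trace theorem proves the first bound in (4.2). Adding (2.3) with $K=n/2$ proves the second. ∎

*Proof of Theorem 4.1.* Testing each problem with its solution gives
$$\|y_\alpha\|_{\alpha,\rho}^2=(z,\mathcal Cy_\alpha),\qquad\|y_h\|_{\alpha,\rho}^2=(z,\mathcal Cy_h).\tag{4.3}$$
Hence $\mathcal D\le2$, and Lemma 4.2 completes the upper bound.

For the lower bound, let $M$ be a large constant, to be fixed below. Let $K=M\max\{K_*,\alpha^{-1/(2-2\theta)}\}\ge M$. Choose a saturating $n\in[K,2K]$ and take $z=z_n$. Then
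$$\varepsilon_n:=\alpha^{-1/2}n^{\theta-1}\simeq M^{\theta-1}\min\{1,\varepsilon\}.$$
The implied constants here and in the next three steps do not depend on $M$.

* *The Tikhonov solution contains $v$.* By (4.2) and (4.3), $\|Fu_\alpha\|\le\|y_\alpha\|_{\alpha,\rho}\lesssim\varepsilon_n$. With (4.1) and (2.3) we get
$$\alpha(u_\alpha,v)_1=(z_n,Fv)-(Fu_\alpha,Fv)\ge(c-C\varepsilon_n)n^{\theta-1}.$$
For large $M$ it follows that
$$\sqrt\alpha\,(u_\alpha,v)_1\gtrsim\varepsilon_n.\tag{4.4}$$

* *The discrete solution for $\beta:=\rho/\alpha\ge1$.* Now $\sqrt\alpha\|y_h\|_Y\le\|y_h\|_{\alpha,\rho}$. So (4.2) and (4.3) give $\sqrt\rho\,\|\mathcal Wy_h\|\lesssim\varepsilon_n$. The choice of $n$ ensures that $\gamma=\gamma(n/2)$ satisfies $\sqrt\beta\,\gamma\gtrsim M$. By (3.8),
$$\sqrt\alpha\,|(u_h,v)_1|\lesssim\beta^{-1/2}(\gamma^{-1}+\gamma^{-1/2})\,\varepsilon_n\lesssim M^{-1/2}\varepsilon_n .$$

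* *The discrete solution in the model case with $\rho<\alpha$.* Here $\gamma(n/2)\gtrsim M$. Let $\tau$ be the last knot below $\operatorname{supp}\chi$, and let $I=(\tau,T)$. Then $\tau+h\gtrsim1$, so (3.13) gives $\|\mathcal Wy_h\|_I+\|\nabla y_h\|_I\lesssim\|u_h\|_1$. We use (4.2) for $P_{n/2}y_h$ and (3.9) for $Q_{n/2}y_h$, and obtain
$$|(z_n,\mathcal Cy_h)|\lesssim(n^{-1}+M^{-1/2}n^{\theta-1})\|u_h\|_1\lesssim M^{-\theta}n^{\theta-1}\|u_h\|_1 .$$
By (4.3), $\sqrt\alpha\,\|u_h\|_1\lesssim M^{-\theta}\varepsilon_n$.

In both cases a sufficiently large fixed $M$ gives $\sqrt\alpha\,(u_\alpha-u_h,v)_1\gtrsim\varepsilon_n$. This proves the lower bound. ∎

**Remark 4.4.** We always have $\sqrt\alpha\|R_\alpha\|\le1/2$. The proof of (4.4) with $n\simeq M\alpha^{-1/(2-2\theta)}$ shows $\sqrt\alpha\|R_\alpha\|\gtrsim1$ for $\alpha\le1$. For $\rho\ge\alpha$, the lower bound of Theorem 4.1 uses neither Assumption 3.1 nor the particular space $\Lambda_h$. In this range, no change of the spatial discretization or of the multiplier space can improve the order.

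## 5. Attenuation and reconstruction from exact data

This section concerns the model case, where $K_h=h^{-1/2}$.

### 5.1. The attenuation law

Define the attenuation coefficient $g_j>0$ by
$$g_j^2=\frac{h^2}{48\,k_j^2}\Big(k_j^6+\nu^2\sum_{i=1}^d(\pi j_i)^6\Big).$$
It satisfies $g_j\simeq hk_j^2$.

**Theorem 5.1 (Attenuation).** *In the model case, fix $L\ge1$. As $h\to0$,*
$$\eta_j(t)=\frac{\cosh\big(g_j(T-t)\big)}{\cosh(g_jT)}\cos(k_jt)+o(1),$$
*uniformly for $t\in[0,T]$ and $K_h/L\le k_j\le LK_h$.*

*Proof.* It suffices to show that every sequence of admissible pairs $(h,j)$ with $h\to0$ has a subsequence along which the claim holds. We may assume $g_j\to g$. Drop the index $j$, let $\mathcal L=\partial_t^2+k^2$, and note that $h\simeq k^{-2}$.

* *Compactness.* By Lemma 3.6, $\|\mathcal L\eta\|+|\eta'(0)|\lesssim k$. The amplitude $a=(\eta-i\eta'/k)e^{-ikt}$ satisfies
$$a'=-ik^{-1}e^{-ikt}\mathcal L\eta,\qquad\eta=\operatorname{Re}(ae^{ikt}),\qquad\eta'=-k\operatorname{Im}(ae^{ikt}).$$
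So $a$ is bounded in $H^1(0,T)$. A subsequence converges weakly in $H^1$, and uniformly, to some $a_\infty$ with $\operatorname{Re}a_\infty(0)=1$.

* *The discrete equation.* We have $\mathcal W(\eta\phi)=(\mathcal L\eta)\phi+\eta r$. Moreover $\|\phi\|\to1$ and $(r,\phi)=(r,\phi-e)=o(k)$. Let $w$ be a spline with $w(0)=0$ and $\|\mathcal Lw\|+|w'(0)|+k\|w\|=O(k)$. The orthogonality defining $N_h$ gives
$$(\mathcal L\eta,\mathcal Lw)+\|r\|^2(\eta,w)+\eta'(0)w'(0)=o(k^2).\tag{5.1}$$

* *Test functions.* Let $b\in C^\infty([0,T];\mathbb C)$ with $\operatorname{Re}b(0)=0$, and let $\psi=\operatorname{Re}(be^{ikt})$. Define $w$ by $w(0)=0$, with $w'$ the piecewise linear interpolant of $\psi'$. On each cell, the error of the trapezoidal rule for $\psi'$ is $\frac{h^2}{12}\int\psi'''+O(h^4k^4)$. The integrals telescope, so
$$\|w-\psi\|_\infty=O(h^2k^2+h^3k^4)=O(h).$$
Let $\Pi$ denote averaging over the cells. Then $w''=\Pi\psi''$, and uniformly in $t$,
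$$\mathcal Lw=\Pi\mathcal L\psi+k^2(\psi-\Pi\psi)+O(1)=\operatorname{Re}(2ikb'e^{ikt})+k^2(\psi-\Pi\psi)+O(1).$$
Since $\eta''$ is piecewise constant, Taylor expansion on the cells gives
$$(\mathcal L\eta,k^2(\psi-\Pi\psi))=k^4(\eta-\Pi\eta,\psi-\Pi\psi)=\frac{h^2k^4}{12}(\eta',\psi')+O(h^3k^7).$$
Altogether,
$$(\mathcal L\eta,\mathcal Lw)=2k^2\operatorname{Re}\int_0^Ta'\bar b'+\frac{h^2k^4}{12}(\eta',\psi')+O(k).$$

* *The limit.* By the Riemann–Lebesgue lemma, both $(\eta,w)$ and $k^{-2}(\eta',\psi')$ tend to $\frac12\operatorname{Re}\int a_\infty\bar b$. Divide (5.1) by $2k^2$ and use (3.12). In the limit,
$$\operatorname{Re}\int_0^T\big(a_\infty'\bar b'+g^2a_\infty\bar b\big)\,dt+\tfrac12\operatorname{Im}a_\infty(0)\operatorname{Im}b(0)=0 .$$
By density we may take $b=i\operatorname{Im}a_\infty$, which shows that $a_\infty$ is real. Real test functions then give $a_\infty''=g^2a_\infty$ and $a_\infty'(T)=0$. Together with $a_\infty(0)=1$ this is the assertion. ∎

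### 5.2. Recovery of the initial pressure

Theorem 4.1 compares two reconstructions with the same $\alpha$. It leaves open whether the over-amplification caused by an attenuated model could be balanced against the two penalties. To decide this we consider
$$\mathcal E(\alpha,\rho,h)=\sup\big\{\|u^\dagger-R_{\alpha,\rho,h}Fu^\dagger\|_1:\ u^\dagger=F^*q,\ \|q\|\le1\big\}.$$
These sources are orthogonal to the null space of $F$. The spectral theorem gives the classical bounds [8]
$$\|u^\dagger-R_\alpha Fu^\dagger\|_1\le\sqrt\alpha/2,\qquad\|Fu^\dagger-FR_\alpha Fu^\dagger\|\le\alpha.\tag{5.2}$$
By (2.3), (3.1) and a dyadic decomposition, the sources are approximated from $V_h$ with
$$\|u^\dagger-I_hP_{1/h}u^\dagger\|_1\lesssim h^{1-\theta}.\tag{5.3}$$

**Theorem 5.2 (Locking).** *In the model case, under Assumption 2.1, there is $h_0>0$ such that for $h\le h_0$ and $0\le\rho\le1$,*
$$\inf_{\alpha>0}\mathcal E(\alpha,\rho,h)\simeq h^{\frac{1-\theta}2}+(\rho h^2)^{\frac{1-\theta}{6-2\theta}} .\tag{5.4}$$
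*The bound $\mathcal E(\alpha,\rho,h)\gtrsim h^{(1-\theta)/2}$ holds for all $\alpha>0$, $\rho\ge0$ and $h\le h_0$.*

*Proof.* If $\sqrt\alpha$ equals the right-hand side of (5.4), then $\varepsilon\lesssim1$. Lemma 4.2 and (5.2) then give $\mathcal E\lesssim\sqrt\alpha$, which is the upper bound.

For the lower bounds, let $h$ be small and let $n\le2K_h$ be large and saturating. Write $s=n^{\theta-1}$ and $\gamma=hn^2\le4$. Let $\mathcal H$ be the sum of the spaces $H_m$ with $n/2<m\le2n$. For $w=\sum w^{(m)}\in\mathcal H$ with $w^{(m)}\in H_m$, put $|w|_*=\sum\|w^{(m)}\|_1$. For the modes in $\mathcal H$, Lemma 3.6 and (3.8) give
$$b_j\simeq g_j^2\simeq\gamma^2,\qquad\|\eta_j\|_\infty+n^{-1}\|\eta_j'\|_\infty+n^{-1}\|\eta_j''+k_j^2\eta_j\|\lesssim1.\tag{5.5}$$

*Step 1: Discrete waves from $\mathcal H$.* Let $w\in\mathcal H$. We apply Assumption 2.1 to each band and at each time. For any functions $\sigma_j(t)$ this gives
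$$\Big\|\sum w_j\sigma_je_j\Big\|_{L^r(0,T;L^2(\Gamma))}\lesssim s|w|_*\max_j\|\sigma_j\|_{L^r(0,T)},\qquad r\in\{2,\infty\}.\tag{5.6}$$
By (3.11), the disjointness of the spectra and $h\lesssim n^{-2}$,
$$\|I_hw-w\|_1+\Big\|F_hI_hw-\mathcal C\sum w_j\eta_je_j\Big\|\lesssim n^{-2}|w|_*.\tag{5.7}$$
In particular $\|F_hI_hw\|\lesssim s|w|_*$. We claim that
$$|(Ff,F_hI_hw)|\lesssim s^2\|f\|_1|w|_*\quad\text{for all }f\in H_0^1(\Omega).\tag{5.8}$$
For $Q_nf$ this follows from (2.3). For $\zeta=FP_nf$, the trace theorem and (2.4) give $\sup_t\|\zeta\|_\Gamma+\|\zeta'\|\lesssim n^\theta\|f\|_1$. Write $\eta_j=k_j^{-2}(\eta_j''+k_j^2\eta_j)-k_j^{-2}\eta_j''$. By (5.5) and (5.6),
$$\mathcal C\sum w_j\eta_je_j=\psi_1-\psi_2'\quad\text{with}\quad\|\psi_1\|+\sup_t\|\psi_2\|_\Gamma\lesssim n^{-1}s|w|_* .$$
One integration by parts in time, together with (5.7) and $n^{-2}\le s^2$, proves (5.8).

*Step 2: A test source.* Take $u^\dagger=F^*z_n$. For $f\in H_m$ we have $(u^\dagger,f)_1=(\bar v,\Theta(\sqrt A)f)_\Gamma$, where
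$$\Theta(k)=\int\chi\cos(nt)\cos(kt)\,dt=O\big((1+|k-n|)^{-4}\big).$$
So the component of $u^\dagger$ in $H_m$ has $\|\cdot\|_1$-norm $\lesssim m^{\theta-1}(1+|m-n|)^{-4}$. Let $u$ be the projection of $u^\dagger$ onto $\mathcal H$. With (4.1) we get
$$\|u\|_1\simeq|u|_*\simeq s,\qquad\|u^\dagger-u\|_1\lesssim n^{-3}.$$
Let $u_h=R_{\alpha,\rho,h}Fu^\dagger$ and $\delta=u_h-I_hu$. Then $\|\delta\|_1\lesssim\mathcal E+n^{-2}s$.

*Step 3: The normal equation.* Put $w=\sum g_j^2u_je_j$, so that $|w|_*\simeq\gamma^2s$. Testing (3.3) with $E_hI_hw$ gives
$$G:=(Fu^\dagger-F_hu_h,F_hI_hw)=\sum_j(\alpha+\rho b_j)\,g_j^2u_j\,(u_h,\phi_j)_1 .$$
Insert $u_h=I_hu+\delta$ on the right. By (5.5), the first part is $\simeq(\alpha+\rho\gamma^2)\gamma^2s^2$, and the second is $O((\alpha+\rho\gamma^2)\gamma^2s\|\delta\|_1)$. Hence there is $c_0>0$ such that, for large $n$,
$$G\simeq(\alpha+\rho\gamma^2)\gamma^2s^2\qquad\text{whenever }\mathcal E\le c_0s.\tag{5.9}$$
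On the left we write
$$Fu^\dagger-F_hu_h=F(u^\dagger-u_h)+(F-F_h)\delta+(F-F_h)I_hu.$$
By (5.8), (3.14) and $K_h^{\theta-1}\lesssim s$,
$$G=((F-F_h)I_hu,F_hI_hw)+O\big((\mathcal E+n^{-2}s)\gamma^2s^3\big).\tag{5.10}$$
The first term is $O(\gamma^2s^4)$, again by (3.14). Comparison with (5.9) shows that
$$\alpha+\rho\gamma^2\lesssim s^2\qquad\text{whenever }\mathcal E\le c_0s.\tag{5.11}$$

*Step 4: The bound $\mathcal E\gtrsim K_h^{\theta-1}=h^{(1-\theta)/2}$.* Suppose that it fails. Then $\mathcal E=o(K_h^{\theta-1})$ along a sequence $(\alpha,\rho,h)$ with $h\to0$. Fix $\lambda\in(0,1]$ and take saturating indices $n\in[\lambda K_h,2\lambda K_h]$. Then $\gamma\simeq\lambda^2$ and $\mathcal E=o(s)$. The constants in $O(\cdot)$ and $\simeq$ below do not depend on $\lambda$.

Let $\mu(t)=Tt-t^2/2$. Theorem 5.1 and Taylor expansion give
$$\eta_j=(1-g_j^2\mu)\cos k_jt+O(\gamma^4)+o(1).$$
By (5.6) and (5.7), we have in $L^2(\Gamma_T)$
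$$(F-F_h)I_hu=\mu Fw+O(\gamma^4s^2)+o(s^2),\qquad F_hI_hw=Fw+O(\gamma^4s^2)+o(s^2).$$
Here $\|Fw\|\lesssim\gamma^2s^2$. On the other hand,
$$(z_n,Fw)=(u^\dagger,w)_1=\sum g_j^2k_j^2u_j^2\simeq\gamma^2s^2 ,$$
and $\mu\gtrsim1$ on $\operatorname{supp}\chi$. Thus $\|\sqrt\mu\,Fw\|\simeq\gamma^2s^2$. Equation (5.10) becomes
$$G=\|\sqrt\mu\,Fw\|^2+O(\gamma^6s^4)+o(s^4).$$
For each sufficiently small $\lambda$, we therefore have $G\simeq\gamma^4s^4$ far enough along the sequence. By (5.9), $\alpha+\rho\gamma^2\simeq\gamma^2s^2$, that is,
$$K_h^{2-2\theta}\alpha+K_h^{2-2\theta}\rho\,\lambda^4\simeq\lambda^{2+2\theta}.$$
A single value of $\lambda$ shows that $K_h^{2-2\theta}\alpha$ and $K_h^{2-2\theta}\rho$ are bounded. Along a subsequence they converge to limits $\alpha_\infty,\rho_\infty\ge0$ with
$$\alpha_\infty+\rho_\infty\lambda^4\simeq\lambda^{2+2\theta}\quad\text{for all small }\lambda.$$
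As $\lambda\to0$ this is impossible, because $0<2+2\theta<4$.

*Step 5: The term with $\rho$.* Since $\rho h^2\le1$, we may assume that $\mathcal E$ is small. Let
$$K=\min\{K_h,\tfrac12(c_0/\mathcal E)^{1/(1-\theta)}\},$$
which is then large. Choose a saturating $n\in[K,2K]$. Then $\mathcal E\le c_0s$, and $s\lesssim\mathcal E$ by Step 4. Now (5.11) gives $\rho h^2n^4\lesssim n^{2\theta-2}$, and hence
$$\mathcal E\gtrsim n^{\theta-1}\gtrsim(\rho h^2)^{(1-\theta)/(6-2\theta)}.\qquad∎$$

### 5.3. Discussion of the augmentation parameter

In the model case, Theorems 4.1 and 5.2 give the following orders.

| | polyhedral $\Gamma$ | positively curved $\Gamma$ |
|---|---|---|
| $\mathcal D\to0$ with $\rho=1$ if and only if | $h=o(\alpha^{11/6})$ | $h=o(\alpha^{17/10})$ |
| $\mathcal D\to0$ with $\rho\le\alpha$ if and only if | $h=o(\alpha^{4/3})$ | $h=o(\alpha^{6/5})$ |
| $\inf_\alpha\mathcal E$ with $\rho=1$ | $h^{3/11}$ | $h^{5/17}$ |
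| $\inf_{\alpha,\rho}\mathcal E$ | $h^{3/8}$ | $h^{5/12}$ |
| best approximation, by (5.3) | $O(h^{3/4})$ | $O(h^{5/6})$ |

By (5.5), at large frequencies below $K_h$ the augmentation term acts as a second Tikhonov penalty, of order $H^3$ and weight $\rho h^2$. This is consistent with the poor images reported in [2] for $\rho=1$ and $\alpha=10^{-7}$.

Reducing $\rho$ improves the order of $\mathcal D$ only until $\rho\simeq\alpha$. The remaining error comes from the attenuation in the constraint, which does not depend on $\rho$. The choice $\alpha=\rho=h^{1-\theta}$ attains the best order of $\mathcal E$.

To indicate the size of the attenuation, we evaluate the limit formula of Theorem 5.1 on the reconstruction mesh of [2], where $h=1/256$, $\nu=4$ and $T=1/4$. A nearly axis-parallel wave with eight spatial cells per wavelength has $g_jT\approx1.47$. The formula predicts that it keeps about 44% of its amplitude at time $T$.

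The error estimates are worst-case statements for the functional of [2], which imposes no support constraint on $u$. The wave packets in Lemma 2.2 graze the detector, so a support constraint may change the exponents. The range $\rho<\alpha$ has been treated only in the model case.
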